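# MARKOV STRATEGIES IN REGULAR DISCRETE EVENT DYNAMIC PROGRAMMING MODELS

Claude

*Autonomous unpublished manuscript*

L'Ecuyer and Haurie call a discrete event dynamic programming model *regular* when, under every Markov strategy, the series of discounted costs has a sum almost surely and this sum has an expectation. Sum and expectation need not commute in such a model, so the classical argument for discarding history-dependent strategies does not apply. We ask whether its conclusion survives.

For Borel state and action spaces and a fixed initial state, we prove the following. If every Markov strategy has finite expected total cost, then any history-dependent strategy whose expected total cost is defined costs exactly as much as the Markov strategy with the same marginals. Hence, in a regular model, Markov strategies can be beaten only if one of them has cost $+\infty$. We construct a countable regular model in which they are beaten.

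*Key words.* Dynamic programming, total cost, Markov strategies, conditional convergence, martingales.

**1. Introduction.** This paper asks whether memory can be useful in a dynamic programming model whose costs satisfy no absolute summability assumption. The question arises from the Discrete Event Dynamic Programming (DEDP) model of L'Ecuyer and Haurie [9]. They minimize $E(\sum c_n)$ over Markov strategies, where $c_n$ is the discounted cost of the $n$th event. Their Condition 1, regularity, requires only that this quantity be defined.

It is stated in [9] that any non-Markov strategy can be matched by a Markov one. The classical argument [2, 4, 14] produces a Markov strategy with the same state-action distribution at every stage, and hence with the same $\sum E(c_n)$. This settles the matter when $\sum E(c_n^-)$ or $\sum E(c_n^+)$ is finite. That is the usual standing assumption of total cost theory [6, 11, 12], and it holds in the locally contracting models on which [9] concentrates.

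Regularity is weaker. A gambler who doubles a fair stake until his first win has $E(c_n)=0$ for all $n$, but $\sum c_n=-1$. Nor do marginal distributions determine the mean of a sum in general, even with three terms [13]. For criteria that depend on the whole path, Markov strategies can be inadequate: Kiefer, Mayr, Shirmohammadi and Totzke [8], answering a question of Hill [7], showed this for the probability of visiting a set infinitely often. See also [10].

We show that the statement of [9] holds in a regular model, for every strategy whose expected total cost is defined, provided that no Markov strategy has cost $+\infty$ from the given initial state. Without that proviso it is false. When the total costs of Markov strategies are bounded in $L^1$, the event counter can be discarded too, for strategies with a finite expected number of events in bounded time.

The difficulty is the mass that a martingale can lose at infinity. For continuous martingales this loss is related to the tail of the total quadratic variation [1], which the marginals do not determine. In §3 we express the loss through single transitions, assuming that it is dominated by a supermartingale. In §4 we build such a supermartingale from information about Markov strategies alone. §5 contains the counterexample, and §2 fixes the notation.

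**2. Regular models and general strategies.** The model $(X,A,\Gamma,g,\beta,Q)$ is that of [9, §3]. The state space $X$ and action space $A$ are Borel spaces. The constraint set $\Gamma\subseteq X\times A$ is analytic, with nonempty sections $A(y)$. The cost $g$ is real-valued and lower semianalytic. The discount function $\beta:X\to(0,1]$ and the transition kernel $Q$ are Borel, and $\beta$ cannot increase along a transition. We write $Qf(y,a)=\int f(z)Q(dz|y,a)$.

A *policy* is a universally measurable kernel $\mu$ with $\mu(A(y)|y)=1$. A *Markov strategy* is a sequence of policies, and $\Pi$ is the set of these strategies. A policy also denotes the strategy that uses it at every stage. A *general strategy* may let the law of the action $a_n$ depend on the history $h_n=(x_0,a_0,\ldots,x_n)$.

Fix the initial state $x$ and put
$$c(y,a)=\frac{\beta(y)g(y,a)}{\beta(x)},\qquad S_n=\sum_{i<n}c(x_i,a_i),\qquad C=\lim_{n\to\infty}S_n .$$
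A general strategy $\pi$ is *evaluable* if $C$ exists almost surely in $[-\infty,\infty]$ and at least one of $E_\pi C^+$, $E_\pi C^-$ is finite. Its cost is then $V_\pi(x)=E_\pi C$. The model is *regular* if every Markov strategy is evaluable from every initial state.

Let $\nu_n^\pi$ be the law of $(x_n,a_n)$ under $\pi$, and call $\nu^\pi=(\nu_n^\pi)_{n\ge0}$ the *marginals* of $\pi$. Let $\mathcal N$ be the set of sequences $(\nu_n)$ of probability measures on $\Gamma$ such that the state has law concentrated at $x$ under $\nu_0$, and law $\nu_nQ$ under $\nu_{n+1}$. This set is convex, and it is complete for the distance
$$\|\nu-\nu'\|=\sup_n\sup_B|\nu_n(B)-\nu'_n(B)|\le1 .$$
Disintegrating each $\nu_n$ gives a Markov strategy with marginals $\nu$. Its law $P^\nu$, with expectation $E^\nu$, depends only on $\nu$. For $\nu=\nu^\pi$ we denote this strategy by $\pi'$.

**3. The mass lost by a martingale.** From now on $t$ ranges over the positive integers, and $\Delta Y_n=Y_{n+1}-Y_n$. The first lemma uses standard truncation arguments; compare [3].

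LEMMA 1. *Let $(\mathcal G_n)$ be a filtration. Let $\xi_n$ be $\mathcal G_{n+1}$-measurable, with $E(|\xi_n|\mid\mathcal G_n)<\infty$ and $E(\xi_n\mid\mathcal G_n)=0$. Put*
$$N_n=\sum_{i<n}\xi_i,\qquad \ell_n^t=E\big(\min(\xi_n^2/t,|\xi_n|)\mid\mathcal G_n\big),\qquad J_t=E\min\Big(t,\sum_n\ell_n^t\Big).$$

(a) *If $\sup_nE|N_n|\le K$, then $J_t\le5K$ for all $t$.*

(b) *If $J=\liminf_tJ_t<\infty$, then $N_n$ converges almost surely to a finite limit $N_\infty$. If $EN_\infty$ is defined, then $|EN_\infty|\le3J$.*

PROOF. (a) Let $f(y)=y^2/t$ for $|y|\le2t$, and $f(y)=4|y|-4t$ otherwise. Then $f$ is convex and $f(y)\le4|y|$. For $|y|\le t$,
$$f(y+z)-f(y)-f'(y)z\ge\min(z^2/t,|z|).$$
Indeed, equality holds for $|z|\le t$, and convexity gives the rest. Let $\tau$ be the first $n$ with $|N_n|>t$. Then $E\sum_{i<\tau}\ell_i^t\le\sup_nEf(N_{n\wedge\tau})\le4K$. Doob's inequality gives $tP(\tau<\infty)\le K$, and (a) follows.

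(b) Let $\zeta$ be the first $n$ with $\ell_0^t+\cdots+\ell_n^t>t$. Then $\{n<\zeta\}\in\mathcal G_n$, and
$$E\sum_{n<\zeta}\ell_n^t\le J_t,\qquad P(\zeta<\infty)\le J_t/t .$$
Write $\xi_n=\xi_n'+\xi_n''$, where the two terms are obtained by conditionally centering $\xi_n1_{|\xi_n|\le t}$ and $\xi_n1_{|\xi_n|>t}$. We have
$$E\sum_{n<\zeta}(\xi_n')^2\le tJ_t,\qquad E\sum_{n<\zeta}|\xi_n''|\le2J_t .$$
So $N_{n\wedge\zeta}$ converges almost surely and in $L^1$ to a limit of mean zero. By the Cauchy–Schwarz inequality,
$$|E(N_\infty;\zeta=\infty)|=|E(N_\zeta;\zeta<\infty)|\le\sqrt{tJ_t}\sqrt{J_t/t}+2J_t=3J_t .$$
The events $\{\zeta=\infty\}$ increase with $t$, and their union has probability one. Monotone convergence, applied to $N_\infty^+$ and $N_\infty^-$, gives (b). ■

The next lemma recovers $EN_\infty$ from the laws of the triples $(\phi_n,\phi_{n+1},\Delta N_n)$.

LEMMA 2. *On a filtration $(\mathcal F_n)$, let $(\phi_n)$ be a nonnegative integrable supermartingale. Let $(N_n)$ be a martingale with $N_0=0$ that converges almost surely to an integrable $N_\infty$. Suppose that*
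$$|N_n-E(N_\infty\mid\mathcal F_n)|\le\phi_n\quad\text{for all }n.\tag{1}$$
*Put $\chi_n=t/(t+\phi_n)$ and $\kappa_n=\chi_n(\chi_n-\chi_{n+1})$. Let $\hat\xi_n$ be the point of $[-|\Delta\phi_n|,|\Delta\phi_n|]$ nearest to $\Delta N_n$. Then $\sum_nE|\kappa_n\hat\xi_n|\le E\phi_0$, and*
$$EN_\infty=-\lim_{t\to\infty}\sum_nE(\kappa_n\hat\xi_n).\tag{2}$$

PROOF. We shall show that, from some stage on, $\Delta N_n$ is nearly proportional to $\Delta\phi_n$. We begin with two estimates. Direct calculation gives
$$b_n:=\kappa_n\Delta\phi_n=\chi_n^2\chi_{n+1}(\Delta\phi_n)^2/t=t\Delta\chi_n+\chi_n^2\Delta\phi_n .\tag{3}$$
Thus $|\kappa_n\hat\xi_n|\le b_n$ and $\kappa_n^2\le\min(1,b_n/t)$. The last term of (3) has nonpositive conditional mean. Hence, for any stopping time $\tau$,
$$E\sum_{n\ge\tau}b_n\le E\big(t(1-\chi_\tau);\tau<\infty\big)\le E\big(\min(t,\phi_\tau);\tau<\infty\big).\tag{4}$$
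Taking $\tau=0$ proves the first assertion.

Next, let $(Y_n)_{n\ge m}$ be a nonnegative supermartingale with $EY_m\le\delta$. We claim that
$$\sum_{n\ge m}E\big[|\kappa_n|\min(|\Delta Y_n|,2|\Delta\phi_n|)\big]\le3\delta+\sqrt{8\delta E\phi_0}.\tag{5}$$
Let $\tau$ be the first $n\ge m$ with $Y_n>t$, so that $tP(\tau<\infty)\le E(Y_\tau;\tau<\infty)\le\delta$. By (4), the terms $n\ge\tau$ contribute at most $2\delta$. The term $n=\tau-1$ contributes at most $\delta$. For $m\le n<\tau-1$, both $Y_n$ and $Y_{n+1}$ are at most $t$. So (3) and (4), applied to $Y$, give $E\sum_{m\le n<\tau-1}(\Delta Y_n)^2\le8t\delta$. Since $E\sum\kappa_n^2\le E\phi_0/t$, Cauchy–Schwarz yields (5).

Now write $\phi_n=H_n+\psi_n$, where $H_n=\lim_jE(\phi_j\mid\mathcal F_n)$ is a martingale and $\psi$ is a nonnegative supermartingale with $E\psi_n\to0$. The martingale $D_n=N_n-E(N_\infty\mid\mathcal F_n)$ tends to zero and has mean $-EN_\infty$. By (1), $|D_n|\le E(\phi_j\mid\mathcal F_n)$ for $j\ge n$, so $|D_n|\le H_n$.

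With the convention $0/0=0$, put $q_n=E(D_n^2/H_n)\le E\phi_0$. For a given $m$, put $\rho=D_m/H_m\in[-1,1]$. For $n\ge m$,
$$E\big[(D_n-\rho H_n)^2/H_n\big]=q_n-q_m .$$
So $q_n$ increases to a finite limit, and $E|D_n-\rho H_n|\le\sqrt{(q_n-q_m)E\phi_0}$. Given $\delta\in(0,1)$, we can therefore choose $m$ such that
$$\sup_{n\ge m}E|D_n-\rho H_n|\le\delta/2,\qquad E|N_\infty-E(N_\infty\mid\mathcal F_m)|\le\delta/2,\qquad E\psi_m\le\delta .$$
The martingale $N_n-\rho H_n-E(N_\infty\mid\mathcal F_m)$, $n\ge m$, is then bounded by $\delta$ in $L^1$. By Krickeberg's decomposition it equals $Y_n-Y_n'$, where $Y$ and $Y'$ are nonnegative martingales of mean at most $\delta$. Since $\rho\Delta\phi_n$ lies in the interval defining $\hat\xi_n$,
$$|\hat\xi_n-\rho\Delta\phi_n|\le\min\big(|\Delta Y_n|+|\Delta Y_n'|+|\Delta\psi_n|,\ 2|\Delta\phi_n|\big).$$
Also $\sum_{n\ge m}|E(\rho\chi_n^2\Delta\phi_n)|\le E\psi_m$. Three applications of (5), followed by (3), give
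$$\sum_{n\ge m}E(\kappa_n\hat\xi_n)=\sum_{n\ge m}E(\rho b_n)+O(\sqrt\delta)=E[\rho\,t(\chi_\infty-\chi_m)]+O(\sqrt\delta),$$
with constants depending only on $E\phi_0$.

Let $t\to\infty$. By dominated convergence, the terms $n<m$ of (2) tend to zero, and the last expectation tends to
$$E[\rho(\phi_m-\phi_\infty)]=ED_m+E(\rho\psi_m)-E(\rho H_\infty).$$
Fatou's lemma and $D_n\to0$ give $E|\rho H_\infty|\le\delta$. This expression is therefore within $2\delta$ of $-EN_\infty$. As $\delta$ is arbitrary, (2) follows. ■

**4. Sufficiency of Markov strategies.** Our main result makes no assumption about general strategies other than the one to be matched.

PROPOSITION 3. *Suppose that every Markov strategy is evaluable from $x$, and let $\pi$ be an evaluable general strategy.*

(a) *If $V_\sigma(x)$ is finite for every $\sigma\in\Pi$, then $V_\pi(x)=V_{\pi'}(x)$.*

(b) *If $V_\sigma(x)<+\infty$ for every $\sigma\in\Pi$, then $V_\sigma(x)\le V_\pi(x)$ for some $\sigma\in\Pi$.*

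(c) *If $\sup_{\sigma\in\Pi}E_\sigma|C|<\infty$, and $\sum_nP_\pi(\beta(x_n)\ge\delta)<\infty$ for every $\delta>0$, then $V_\mu(x)=V_\pi(x)$ for some policy $\mu$.*

Four lemmas lead to the proof. The first is a uniform boundedness principle.

LEMMA 4. *If $E_\sigma|C|<\infty$ for every $\sigma\in\Pi$, then $E^\nu|C|$ is bounded on some ball of $\mathcal N$.*

PROOF. Fix $\nu\in\mathcal N$ and $\eta>0$. We claim that there are $m$ and $\epsilon>0$ such that
$$P^{\nu'}(|S_n-S_m|>\eta)\le\eta\quad\text{whenever }n>m\text{ and }\|\nu'-\nu\|\le\epsilon .\tag{6}$$
If not, we can choose successively $0=m_1<m_2<\cdots$ and $\nu^j$ such that
$$\|\nu^j-\nu\|\le\epsilon_j=2^{-j-2}\eta,\qquad P^{\nu^j}(|S_{m_{j+1}}-S_{m_j}|>\eta)>\eta .$$
Let $\sigma\in\Pi$ use the policies of $\nu^j$ at stages $m_j,\ldots,m_{j+1}-1$. A stochastic kernel does not increase total variation distance. By induction, the laws of $x_{m_j}$ under $P_\sigma$ and $P^{\nu^j}$ are therefore within $2\sum_{i\le j}\epsilon_i\le\eta/2$ of each other. Hence $P_\sigma(|S_{m_{j+1}}-S_{m_j}|>\eta)\ge\eta/2$ for all $j$. This is impossible, since $S_n$ converges to a finite limit under $\sigma$.

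For fixed $m$, the law of $h_m$ under $P^\nu$ is continuous in $\nu$ for total variation, each stage adding at most $2\|\nu-\nu'\|$ to the distance. Together with (6), this shows that $E^\nu\min(|C|,j)$ is continuous in $\nu$ for every $j$. The sets $\{\nu:E^\nu|C|\le L\}$, $L=1,2,\ldots$, are thus closed. They cover $\mathcal N$, so one of them contains a ball by Baire's theorem. ■

For the next three lemmas, fix a policy $\mu$ and constants $\epsilon\in(0,1)$ and $L$ such that
$$E^\nu|C|\le L\quad\text{whenever }\|\nu-\nu^\mu\|\le\epsilon .\tag{7}$$
"Almost everywhere" refers to $\lambda=\sum_n2^{-n-1}\nu_n^\mu$. All strategies in these lemmas have marginals absolutely continuous with respect to $\lambda$. We may thus ignore null sets and take $\mu$ and $c$ to be Borel.

A *$k$-perturbation* is a Markov strategy $\sigma=(\sigma_n)$ with Borel kernels such that $\sigma_n\le k\mu$ for $n<k$ and $\sigma_n=\mu$ for $n\ge k$. Then $P_\sigma\le k^kP_\mu$. Its *dilution* $\bar\sigma$ is the Markov strategy with marginals $(1-\epsilon)\nu^\mu+\epsilon\nu^\sigma$. At each state, $\bar\sigma_n$ can be taken to be a convex combination of $\mu$ and $\sigma_n$. So $\bar\sigma$ is again a $k$-perturbation, and $E_{\bar\sigma}|C|\le L$ by (7).

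To optimize over perturbations we use the operator
$$M_kf(y)=\max\Big\{\int f(y,a)\,p(da):p\text{ a probability measure},\ p\le k\mu(\cdot|y)\Big\},$$
defined for Borel $f$ whose negative part is $\mu(\cdot|y)$-integrable. The maximum is attained by a Borel kernel, which conditions $\mu(\cdot|y)$ on the upper $1/k$-quantile of $f(y,\cdot)$ and splits ties proportionally. As $k\to\infty$, $M_kf(y)$ increases to the essential supremum of $f(y,\cdot)$.

LEMMA 5. *There are a Borel function $v$ and a constant $K$ with the following properties. Almost everywhere, $Q|v|<\infty$ and $\gamma:=c+Qv-v\ge0$. Put*
$$\xi_n=v(x_{n+1})-Qv(x_n,a_n),\qquad N_n=\sum_{i<n}\xi_i,\qquad G_n=\sum_{i<n}\gamma(x_i,a_i),$$
*so that*
$$S_n+v(x_n)=v(x)+G_n+N_n .\tag{8}$$
*Then $EG_\infty\le K$ and $\sup_nE|N_n|\le K$ under every dilution, and in particular under $\mu$.*

PROOF. Let $W(y)$ be the expectation of $\sum_nc(x_n,a_n)$ under $\mu$, starting from $y$. It is finite almost everywhere, and $E_\mu(C\mid h_n)=S_n+W(x_n)$. Put $r=W-c-QW$. Almost everywhere, $Q|W|<\infty$ and $\int r(y,a)\mu(da|y)=0$. Each $r(x_n,a_n)$ is $P_\mu$-integrable, being a difference of conditional expectations of $C$.

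For a $k$-perturbation $\sigma$ we have $E_\sigma(C\mid h_n)=S_n+W(x_n)$ when $n\ge k$. Hence
$$E_\sigma C=W(x)-\sum_{n<k}E_\sigma r(x_n,a_n).$$
The right side is affine in the marginals, so
$$\sum_{n<k}E_\sigma r(x_n,a_n)=(E_\mu C-E_{\bar\sigma}C)/\epsilon\le2L/\epsilon .\tag{9}$$

Define $R_{0,k}=0$ and $R_{j+1,k}=M_k(r+QR_{j,k})$. These functions are nonnegative and increase with $j$ and $k$. Their supremum $R$ satisfies $R\ge r+QR$ almost everywhere. The maximizing kernels give a $k$-perturbation for which the left side of (9) equals $R_{k,k}(x)$. Thus $R(x)\le2L/\epsilon$. By induction on $n$, $R(x_n)$ is integrable under every perturbation.

Take $v=W-R$, so that $\gamma=R-r-QR\ge0$. Under the dilution of a $k$-perturbation, $N$ is a martingale of mean zero. For $n\ge k$,
$$G_n+N_n\le S_n+W(x_n)-v(x)=E(C\mid h_n)-v(x).$$
Hence $EG_n$ and $EN_n^+=\frac12E|N_n|$ are at most $L+|v(x)|$. Both increase with $n$, so $K=2L+2|v(x)|$ will do. ■

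Let $\ell^t(y,a)$ be the conditional mean of $\min(\xi_n^2/t,|\xi_n|)$ given $(x_n,a_n)=(y,a)$, and write $\ell_n^t=\ell^t(x_n,a_n)$. We now pass from dilutions to general strategies. The device is a multiplicative criterion, which backward induction optimizes without memory.

LEMMA 6. *There is a Borel function $\phi\ge0$ with $\phi(x)<\infty$ and $Q\phi\le\phi$ almost everywhere, such that*
$$3\liminf_{t\to\infty}E_\pi\Big[\min\Big(t,\sum_{i\ge n}\ell_i^t\Big)\Bigm|h_n\Big]\le\phi(x_n)\quad\text{a.s.}\tag{10}$$
*for all $n$ and every general strategy $\pi$ whose marginals are absolutely continuous with respect to $\lambda$.*

PROOF. Fix $k$, and define
$$u_0^t=0,\qquad q_{j+1}^t=1-e^{-\ell^t/t}(1-Qu_j^t),\qquad u_{j+1}^t=M_kq_{j+1}^t .$$
Put $B_i=\sum_{i\le n<k}\ell_n^t/t$ and $Y_i^t=q_{k-i}^t(x_i,a_i)$ for $i<k$. By backward induction, $U(t):=tu_k^t(x)$ is the maximum of $tE(1-e^{-B_0})$ over $k$-perturbations, and under each of them
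$$E(e^{-B_i}\mid h_i,a_i)\ge1-Y_i^t .$$
Moreover $Qu_j^t\le q_{j+1}^t$. So under each $k$-perturbation, $(Y_i^t)$ is a supermartingale with values in $[0,1]$ and initial mean at most $U(t)/t$.

Let $\sigma$ be a $k$-perturbation. Telescoping gives $t(1-e^{-B_0})\ge\sum_{i<k}\ell_i^te^{-B_i}$. Under $\bar\sigma$ the left side has mean at most $5K$, by Lemmas 1(a) and 5. Since $\epsilon\nu^\sigma\le\nu^{\bar\sigma}$,
$$\sum_{i<k}E_\sigma\big[\ell_i^t(1-Y_i^t)\big]\le\frac1\epsilon\sum_{i<k}E_{\bar\sigma}\big[\ell_i^t(1-Y_i^t)\big]\le\frac{5K}{\epsilon}.\tag{11}$$

Now let $\sigma$ attain $U(t)$. The event that $Y_i^{4t}>1/2$ for some $i<k$ has probability at most $U(4t)/(2t)$. Outside this event, since $\ell^t\le4\ell^{4t}$,
$$t(1-e^{-B_0})\le\sum_{i<k}\ell_i^t\le8\sum_{i<k}\ell_i^{4t}(1-Y_i^{4t}).$$
Using (11) at $4t$, we obtain
$$U(t)\le40K/\epsilon+U(4t)/2 .$$
The function $U$ is bounded, because $U(t)\le\sum_{i<k}E_\sigma|\xi_i|\le2kK/\epsilon$. Therefore $\sup_tU(t)\le80K/\epsilon$, a bound independent of $k$.

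The functions $u_j^t$ increase with $j$ and $k$. Their supremum $u^t$ satisfies $tu^t(x)\le80K/\epsilon$ and
$$1-u^t\le e^{-\ell^t/t}(1-Qu^t)\quad\text{almost everywhere.}$$
In particular $Qu^t\le u^t$. Iterating the displayed inequality under $\pi$ gives
$$1-u^t(x_n)\le E_\pi\Big[\exp\Big(-\sum_{i\ge n}\ell_i^t/t\Big)\Bigm|h_n\Big].$$
Since $\min(1,s)\le2(1-e^{-s})$, (10) holds with $\phi=6\liminf_ttu^t$. Fatou's lemma gives $Q\phi\le\phi$. ■

With $\phi_n=\phi(x_n)$ and $\Delta N_n=\xi_n$, the product $\kappa_n\hat\xi_n$ of Lemma 2 has the form $f_t(x_n,a_n,x_{n+1})$. The function $f_t$ depends neither on $n$ nor on the strategy.

LEMMA 7. *Let $\pi$ be evaluable, with marginals absolutely continuous with respect to $\lambda$, and with $E_\pi G_\infty<\infty$. Then $Z=\lim_nv(x_n)$ exists almost surely in $[-\infty,\infty]$. If $Z$ is integrable, as it is under $\mu$, then*
$$V_\pi(x)=v(x)-E_\pi Z+\sum_nE_\pi\gamma(x_n,a_n)-\lim_{t\to\infty}\sum_nE_\pi f_t(x_n,a_n,x_{n+1}).\tag{12}$$

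PROOF. By (10) and Lemma 1(b), $N_n$ converges to a finite limit. By (8), $Z$ exists. Under $\mu$ it is integrable, by (7) and Lemma 5.

Suppose that $Z$ is integrable. Then $N_\infty=C+Z-v(x)-G_\infty$ has an expectation, and Lemma 1(b) shows that it is integrable. Applying Lemma 1(b) to the conditional law given $h_n$ yields
$$|E_\pi(N_\infty\mid h_n)-N_n|\le\phi(x_n).$$
Since $\phi(x_n)$ is an integrable supermartingale, each $N_n$ is integrable, and $N$ is a martingale. Lemma 2 now gives $E_\pi N_\infty$, and (12) follows. ■

PROOF OF PROPOSITION 3. (a) By Lemma 4, $E^\nu|C|\le L$ on a closed ball with some center $\nu^*$ and radius $2\epsilon<1$. Put $\nu^0=(1-\epsilon)\nu^*+\epsilon\nu^\pi$. Adjoin the stage number to the state. The Markov strategy with marginals $\nu^0$ then becomes a policy $\mu$ satisfying (7).

Both $\pi$ and $\pi'$ have marginals $\nu^\pi\le\nu^\mu/\epsilon$. Under either strategy $EG_\infty\le K/\epsilon$, so $Z$ exists. Its law is the limit of the laws of $v(x_n)$. It is therefore the same under $\pi$ and $\pi'$, and at most $1/\epsilon$ times its law under $\mu$. So $Z$ is integrable and (12) holds for both strategies. Every term on its right side is determined by the marginals.

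(b) Either some Markov strategy has cost $-\infty$, or (a) applies.

(c) Let $\theta=\sum_n\nu_n^\pi$, with state marginal $\bar\theta$. This marginal is finite on each set $D=\{\beta\ge\delta\}$, $0<\delta\le\beta(x)$. Choose a policy $\mu$ with $\theta(dy,da)=\bar\theta(dy)\mu(da|y)$.

We first check that $\sum_n\nu_n^\mu=\theta$, a fact familiar for absorbing models [5]. Let $Q_D$ be the transition kernel of $\mu$, killed on leaving $D$, and let $p$ be the unit mass at $x$. As $D$ cannot be reentered, $\bar\theta=p+\bar\theta Q_D$ on $D$. Hence, on $D$,
$$\bar\theta=\omega+\lim_n\bar\theta Q_D^n,\qquad\text{where }\omega=\sum_npQ_D^n .$$
Since $\omega$ is finite, $Q_D^n1$ decreases to zero $\omega$-almost everywhere. From $\nu_n^\pi\le\theta$ we get $\nu_n^\pi\ll\nu_n^\mu$ by induction. So $\bar\theta\ll\omega$ on $D$, and the limit above vanishes. Letting $\delta\downarrow0$ proves that $\sum_n\nu_n^\mu=\theta$.

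Condition (7) holds for $\mu$ by hypothesis, and $E_\pi G_\infty=E_\mu G_\infty<\infty$. Under both strategies the exit stage $\tau$ from $D$ is almost surely finite, and the law of $x_\tau$ is determined by $\theta$. As $\delta\downarrow0$ we have $\tau\to\infty$, so $Z$ has the same integrable law under both. The two series in (12) are absolutely convergent integrals with respect to $\theta$ and $\theta\otimes Q$. Thus $V_\pi(x)=V_\mu(x)$. ■

**5. A regular model in which memory pays.** We show that the hypothesis of Proposition 3(b) cannot be omitted. It cannot be replaced by a uniform bound on $E_\sigma C^-$ either.

PROPOSITION 8. *For every $\delta\in(0,1/2)$ there is a regular DEDP model with countably many states, at most two actions per state and one-stage discount factor $1/2$, and an initial state $x$, such that:*

(a) *every $\sigma\in\Pi$ satisfies $E_\sigma C^-\le\delta$ and $V_\sigma(x)\ge1-\delta$;*

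(b) *some general strategy $\pi$ satisfies $C\ge0$ and $V_\pi(x)\le\delta$.*

The model is assembled from *blocks*. A block is a finite acyclic control system with one entrance, a *safe* exit, a *failure* exit, and some states marked as *prizes*. All routes from entrance to exit have the same length, so the state determines the stage. Let $F$ be the number of prizes visited. The idea of using nested trees to make prizes dangerous for Markov strategies is due to Kiefer et al. [8]. We need an estimate that also counts the prizes.

LEMMA 9. *For every $\eta>0$ there is a block, with at most two actions per state, such that:*

(a) *$E(F;\text{safe exit})\le\eta$ under every Markov strategy;*

(b) *some general strategy has $F\le1$ always, and $P(F=1,\text{ safe exit})\ge1-\eta$.*

PROOF. Take a large integer $d$ and put $\epsilon=d^{-3/2}$. A *test* is a state from which the system continues with probability $e^{-\epsilon}$ and is otherwise sent to the failure exit.

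A unit of order $0$ is a test followed by a prize. A unit of order $j+1$ is a test followed by $d$ consecutive *slots*. In each slot a fair coin is tossed. On heads, the decision maker may either enter a new copy of the unit of order $j$ or bypass it. On tails it is bypassed. The two routes meet in a single state at the end of the slot.

The block is the unit of order $d$, and its end is the safe exit. Bypasses and routes to the failure exit are padded with idle states to equalize lengths.

For (b), accept only the first opportunity in each unit entered. At most one unit of each order is entered, so $F\le1$. The strategy collects a prize and exits safely except with probability at most $(d+1)\epsilon+d2^{-d}$, which tends to zero as $d\to\infty$.

For (a), fix a Markov strategy. For a given unit, let $e^{-s}$ be the probability of crossing it without failure, and let $u$ be the mean number of prizes given such a crossing. Its slots act independently. Suppose that slot $i$ leads with probability $p_i\le1/2$ into a subunit with parameters $(s_i,u_i)$. With $\Lambda_i(y)=-\log(1-p_i+p_ie^{-y})$,
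$$s=\epsilon+\sum_i\Lambda_i(s_i),\qquad u=\sum_i\Lambda_i'(s_i)u_i .\tag{13}$$
If $p_i>0$, then $(\log\Lambda_i')'=\Lambda_i'-1\le-1/2$. Hence, in all cases,
$$\Lambda_i(y)\ge\Lambda_i'(y)\int_0^ye^{z/2}dz\ge y(1+y/4)\Lambda_i'(y).$$
Since $(1+\epsilon/y)(1+y/4)\ge1+\sqrt\epsilon$, it follows that
$$(y-\epsilon)\Lambda_i'(y)\le\Lambda_i(y)/(1+\sqrt\epsilon).\tag{14}$$

A unit of order $1$ has $s_i=\epsilon$ and $u_i=1$, so $u\le(s-\epsilon)/\epsilon$. By (13), (14) and induction, a unit of order $j\ge1$ satisfies
$$u\le\epsilon^{-1}(1+\sqrt\epsilon)^{1-j}(s-\epsilon).$$
For the whole block this gives
$$E(F;\text{safe exit})=ue^{-s}\le d^{3/2}(1+d^{-3/4})^{1-d},$$
which also tends to zero. ■

PROOF OF PROPOSITION 8. Define levels $k=1,2,\ldots$ recursively. Put
$$w_k=1+\sum_{i<k}w_im_i .$$
Level $k$ consists of an entrance state followed by the block of Lemma 9 with $\eta=\eta_k=2^{-k}\delta/w_k$, and $m_k$ is its number of prize states. The system starts at the entrance $x$ of level $1$. The discounted costs at level $k$ are as follows.

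- The entrance costs a fee $w_k$ plus a deposit $w_km_k$.
- Each prize costs $-w_k$.
- The safe exit refunds all deposits, $\sum_{i\le k}w_im_i$, and leads to an endless chain of costless states.
- The failure exit leads to level $k+1$.

All other costs are zero. Each state can be reached from $x$ at only one stage $n$. Give it $\beta=2^{-n}$, and let $g$ be $2^n$ times its listed cost.

Let $F_k$ be the number of prizes collected at level $k$. On a path with no safe exit, the partial sums are at least $k$ throughout level $k$, so $C=+\infty$. On a path that exits safely at level $k$,
$$C=\sum_{i\le k}w_i(1-F_i)\ge1-w_kF_k .\tag{15}$$
Thus $C$ exists on every path, and
$$C\ge1-\sum_kw_kF_k1_{\{\text{safe exit at level }k\}} .$$
By Lemma 9(a), the last sum has mean at most $\sum_kw_k\eta_k=\delta$ under every Markov strategy. This proves (a). From any other initial state, the same lower bound holds with only the later levels in the sum, up to an additive constant and a positive factor. The model is therefore regular.

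For (b), use the strategy of Lemma 9(b) at each level. It exits safely at some level almost surely, and every $F_k$ is at most one. By (15), $C\ge0$ and $EC\le\sum_kw_k\eta_k=\delta$. ■

The same blocks show that the evaluability of $\pi$ in Proposition 3 is not automatic. Join blocks with $\eta_k=2^{-k-1}$ through their safe exits, stop at the first failure, and let each prize be a discounted charge of $1$ refunded at the next stage. Every Markov strategy collects finitely many prizes almost surely, so it has $C=0$. The strategy of Lemma 9(b) makes $S_n$ oscillate forever with probability at least $1/2$.
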